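# A square-root capacity for rapid uncued replay in noisy Hebbian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of systems consolidation often assume that a Hebbian network can reactivate its memories without a cue. We determine how many memories it can reactivate rapidly. The network has $M$ neurons and stores $P=O(M)$ patterns of independent bits with fixed sparsity $a<1/2$. Updates are synchronous, activity is bounded, and neurons receive any fixed positive amount of Gaussian noise. If $P\le M^{1/2}/\mathrm{polylog}\,M$, polylogarithmically many updates can replay a nearly uniform random memory exactly. If $P\ge M^{1/2+\delta}$, no update rule finds any memory within $M^{\delta/2}$ updates, even with unlimited side computation. For unbiased patterns the threshold exponent is $1/3$. At load $P=\beta M$, with any fixed relative Gaussian imprecision in the synapses, $M^{1-\delta}$ updates are insufficient, and this exponent is optimal for small $\beta$. As a consequence, a student of any architecture that learns from a limited number of rapid replays above capacity receives only the mean and covariance of its environment.

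## 1 The Notebook-Replay framework

We consider an agent that has stored $P$ experiences in a recurrent network and must later reactivate them, with no external cue, to train a second network. Models of consolidation have long relied on this step [1, 13]. In the teacher-student-notebook framework of Sun et al. [19], a sparse Hopfield network is seeded at random, updated a few times, and taken to have settled on a uniformly chosen memory. Their analysis allows any load below the storage capacity, which is proportional to the number of neurons.

Storage capacity, however, concerns recall from a cue. We show that the capacity for rapid replay is far smaller, whatever dynamics are used. We first describe the components of the model.

**Notebook Network.** Experience $\mu$ is assigned an index $b^\mu\in\{0,1\}^M$, whose entries are independent and equal to one with probability $a\in(0,1/2]$. The standardized indices $\xi^\mu=(b^\mu-a)/\sqrt{a(1-a)}$ are the columns of the $M\times P$ matrix $\Xi$, whose rows we denote by $\xi_i$. The Hebbian weights are

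$$J_{ij}=\frac1M\sum_{\mu=1}^P\xi_{i\mu}\xi_{j\mu}\quad(i\ne j),\qquad J_{ii}=0. \tag{1}$$

This is the storage rule of [19, 20], except that [19] fixes the number of ones in each index.

**Replay Dynamics.** In state $h_t\in[-1,1]^M$, the neurons receive the input

$$u_t=\Big(J+\eta\frac{\sqrt P}{M}W\Big)h_t+\sigma z_t. \tag{2}$$

The entries of the $M\times M$ matrix $W$ and of the vectors $z_t$ are independent standard normal variables. Thus $\sigma>0$ is the neural noise. Since $J_{ij}$ has standard deviation $\sqrt P/M$, the parameter $\eta\ge0$ is the relative imprecision of a synapse.

A *replay policy* is any rule, possibly random, that chooses $h_t$ from $u_1,\dots,u_{t-1}$. It has no other access to the weights or experiences, but it may use unlimited memory and computation. This covers random seeding, adaptive thresholds, global inhibition, adaptation and annealing. A run of $T$ updates is a *bout*. We measure its progress by the overlaps

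$$m_{t\mu}=\langle\xi^\mu,h_t\rangle/M. \tag{3}$$

Exact reactivation of memory $\mu$ gives $m_{t\mu}=\sqrt{a(1-a)}+o(1)$.

**Student Network.** The experiences $Z^\mu=(x^\mu,y^\mu)$ are i.i.d. and independent of everything above. Through the Hebbian readout of [19], a notebook state with overlaps $m_\mu$ gives the student the reactivation

$$\hat Z=\frac{1}{\sqrt{a(1-a)}}\sum_\mu m_\mu Z^\mu+\sigma z', \tag{4}$$

where $z'$ is fresh standard normal noise. The student may be any learning algorithm.

## 2 Replay setting

We fix $a,\sigma,\eta$ and $\beta>0$, assume $P\le\beta M$, and let $M\to\infty$. Constants $C$ may depend on fixed parameters but not on $M$, $P$, $T$ or the policy. A quantity is *negligible* if it is $O(M^{-D})$ for every $D$.

The entries of $\Xi$ are bounded by $K=\sqrt{(1-a)/a}$. Their third and fourth cumulants are $\kappa_3=(1-2a)/\sqrt{a(1-a)}$ and $\kappa_4=\kappa_3^2-2$. The key parameter is the number of moments that they share with a Gaussian,

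$$k=2\ \text{ if } a<1/2,\qquad k=3\ \text{ if } a=1/2. \tag{5}$$

We use two facts about $M\times P$ matrices with independent, standardized, sub-Gaussian entries [21, Theorems 4.4.5 and 4.6.1]. Except with negligible probability, the operator norm is at most $C\sqrt M$, and when $P=\beta M\le M$ all singular values lie in $\sqrt M\pm C\sqrt P$.

Cued recall is fast in this setting. If $h$ equals $b^\mu$ on half of the neurons and vanishes elsewhere, the other neurons receive a signal of order one and crosstalk of variance $O(P/M)$. For small $\beta$, averaging a bounded number of updates recovers all but a small fraction of their bits.

## 3 Replay policies & performance

We give one bound for all policies and two policies that show its exponents to be sharp.

**Arbitrary Replay.** Let $\Lambda=\min\{T,\ 1+\sigma^2M/(\eta^2P)\}$, with $\Lambda=T$ if $\eta=0$. This measures how often it is useful to repeat a state to average out noise.

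**Theorem 1.** *Fix $\delta,\varepsilon>0$ and suppose that*

$$\Lambda^2\,T^{k-1}\le P^k/M^{1+\delta}. \tag{6}$$

*Then every policy satisfies, except with negligible probability,*

$$\max_{t\le T,\ \mu\le P}|m_{t\mu}|\le M^{\varepsilon}\sqrt{T/P}. \tag{7}$$

Condition (6) implies $T/P\le CM^{-\delta/(k-1)}$, so for small $\varepsilon$ all overlaps tend to zero. After adjusting $\delta$, the theorem covers two main cases:

1. $P\ge M^{1/k+\delta}$ and $T\le M^{\delta/2}$, even with exact synapses.
2. $P=\beta M$, $\eta>0$ and $T\le M^{1-\delta}$, however small $\beta$, $\eta$ and $\sigma$ are.

Because the exceptional probability is negligible, polynomially many separate bouts also all fail.

**Sharpening Replay.** Below the threshold in the first case, a simple policy works.

**Theorem 2.** *Suppose $P\le M^{1/k}/(\log M)^{30}$. There is a policy with $T\le(\log M)^{27}$ whose final state equals a stored index with probability $1-o(1)$. Given $\Xi$ and $W$, the law of the reactivated memory is within $o(1)$ of uniform, in expected total variation.*

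Here and below, an index is identified with its complement when $a=1/2$, since both give the same weights. Theorems 1 and 2 show that the capacity for replay in $M^{o(1)}$ updates is $M^{1/2+o(1)}$ for sparse indices and $M^{1/3+o(1)}$ for unbiased ones.

The exponent has a simple interpretation. A random mixture has overlaps of order $P^{-1/2}$. The signal that distinguishes a memory from a mixture is then of order $P^{-k/2}$, and it must exceed sampling fluctuations of order $M^{-1/2}$.

**Exhaustive Replay.** In the second case, a policy can instead measure every synapse.

**Theorem 3.** *Let $P=\beta M$ with $\beta$ sufficiently small. There is a policy with $T=O(M/\beta)$ whose final state, with probability $1-o(1)$, differs from a stored index in at most $C\beta^{1/4}M$ places. The constant $C$ does not depend on $\beta$. The policy uses exhaustive search.*

For small $\beta$ and $\eta>0$, finding one memory without a cue therefore takes $M^{1+o(1)}$ updates, essentially as many as measuring the whole weight matrix. The next three sections prove these theorems in order.

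## 4 Arbitrary Replay Policy

The weights are unchanged when $\Xi$ is replaced by $\Xi O$ with $O$ orthogonal. If the indices were Gaussian, no policy could favor a memory over a random mixture. Binary indices break this symmetry. We show that it approximately survives while all overlaps are small, and that it then keeps them small.

### 4.1 Removing the synaptic noise

Let $H$ and $U$ be the $M\times T$ matrices of states and inputs, and let $H_i$ be row $i$ of $H$. Define

$$m_\mu=H^\top\xi^\mu/M\in\mathbb R^T,\qquad s_\mu=\|m_\mu\|^2,\qquad Q_{\mu\nu}=\langle m_\mu,m_\nu\rangle,\qquad \tau=T/P.$$

Call a policy *admissible* if it is deterministic, receives $u_t=Jh_t+\sigma z_t$, and has real states that always satisfy

$$\|h_t\|^2\le M,\qquad \|H_i\|^2\le T,\qquad \|H\|_{\rm op}^2\le\Lambda M. \tag{8}$$

**Lemma 1.** *After conditioning on its internal randomness, any policy can be coupled to an admissible one, with overlap norms $\tilde s_\mu$, so that $m_{t\mu}^2\le C\tilde s_\mu$ for all $t,\mu$.*

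*Proof.* If $\eta=0$, the policy is already admissible. Otherwise put $\omega=\eta\sqrt P/(\sigma M)$. The noise in Eqn. (2) is $\sigma Gg_t$, where $G=(W,z_1,\dots,z_T)$ and $g_t=(\omega h_t,e_t)\in\mathbb R^{M+T}$.

Gram-Schmidt orthonormalization gives $g_t=\sum_{j\le t}\Gamma_{jt}\hat g_j$, with $\Gamma$ upper triangular and $\Gamma^\top\Gamma=I+\omega^2H^\top H$. Given $\Xi$, the vector $\hat g_t$ is determined by $G\hat g_1,\dots,G\hat g_{t-1}$. Hence the vectors $\tilde z_t=G\hat g_t$ are i.i.d. standard normal and independent of $\Xi$.

Set $\tilde H=H\Gamma^{-1}$ and $\tilde U=U\Gamma^{-1}$. Then $\tilde u_t=J\tilde h_t+\sigma\tilde z_t$, and by triangularity $\tilde h_t$ is a function of $\tilde u_1,\dots,\tilde u_{t-1}$. The matrix

$$\tilde H\tilde H^\top=H(I+\omega^2H^\top H)^{-1}H^\top$$

is dominated by both $HH^\top$ and $\omega^{-2}I$, which gives the last two bounds in (8). For the first, $\hat g_t=(\omega\tilde h_t,\Gamma^{-1}e_t)$ is a unit vector, so

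$$\omega^2\|\tilde h_t\|^2\le1-\Gamma_{tt}^{-2}\le\Gamma_{tt}^2-1\le\omega^2\|h_t\|^2.$$

Finally, $h_t=\sum_j\Gamma_{jt}\tilde h_j$ with $\sum_j\Gamma_{jt}^2\le1+\omega^2M\le C$. The Cauchy-Schwarz inequality gives the claim. ∎

From now on the policy is admissible, so $H$ is a function of $U$. For every real matrix $\Xi$, the inputs have the probability density

$$L(\Xi,U)=(2\pi\sigma^2)^{-MT/2}\exp\Big(-\frac{\|U-J(\Xi)H(U)\|_F^2}{2\sigma^2}\Big). \tag{9}$$

All derivatives $\partial_{i\mu}=\partial/\partial\xi_{i\mu}$ are taken with $U$, and hence $H$, held fixed. No smoothness of the policy is needed.

### 4.2 Approximate rotational symmetry of the indices

We quantify the broken symmetry with a two-variable form of the cumulant expansion [5, 12].

**Lemma 2.** *Let $x_1,x_2$ be independent copies of $\xi_{11}$. There are constants $c_\alpha$ such that, for each integer $n>k$ and every smooth $G$ on $\mathbb R^2$,*

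$$\Big|\mathbb E[(x_1\partial_2-x_2\partial_1)G]-\sum_{k<|\alpha|<n}c_\alpha\mathbb E[\partial^\alpha G]\Big|\le C_n\sum_{n\le|\alpha|\le n+2}\int_{[-K,K]^2}|\partial^\alpha G|. \tag{10}$$

*Proof.* Let $\psi$ be the cumulant generating function of $x_1$. For $G=e^{\theta_1x_1+\theta_2x_2}$, the first expectation equals

$$\big(\theta_2\psi'(\theta_1)-\theta_1\psi'(\theta_2)\big)\,\mathbb EG.$$

Let $c_\alpha$ be the Taylor coefficients of the prefactor. They vanish for $|\alpha|\le k$, because $\psi'(\theta)=\theta+O(\theta^k)$. Comparing powers of $\theta$ shows that the left side of (10) vanishes on polynomials of degree below $n$.

Subtracting a Taylor polynomial from $G$ therefore bounds the left side by $C\max_{|\alpha|=n}\sup|\partial^\alpha G|$, with the supremum taken over the square. To finish, use $\sup|f|\le C\int(|f|+|\partial_1f|+|\partial_2f|+|\partial_1\partial_2f|)$. ∎

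### 4.3 Sensitivity of the likelihood to single bits

Fix two memories $\mu\ne\nu$. Write $\partial_i^\alpha=\partial_{i\mu}^{\alpha_1}\partial_{i\nu}^{\alpha_2}$ and $A_i^\alpha=\partial_i^\alpha L/L$. The next lemma shows that these terms largely cancel across neurons, for every policy.

**Lemma 3.** *Fix any $\Xi\in[-K,K]^{M\times P}$ and draw $U$ from (9). Let $r^2\ge\tau$ and $\mathcal E=\{s_\mu,s_\nu\le r^2\}$. For fixed $\alpha$ and $p\ge2$,*

$$\|1_{\mathcal E}A_i^\alpha\|_{L^p}\le Cr^{|\alpha|}. \tag{11}$$

*If also $r\le1$ and $|\alpha|\ge2$, then*

$$\Big\|1_{\mathcal E}\sum_iA_i^\alpha\Big\|_{L^p}\le C\sqrt{\Lambda M}\;r^{|\alpha|-1}\log(2T). \tag{12}$$

*Proof.* Because its diagonal is zero, $J$ is affine in the pair $(\xi_{i\mu},\xi_{i\nu})$. For $\lambda\in\{\mu,\nu\}$, define $d_{i\lambda t}\in\mathbb R^M$ by

$$\sigma d_{i\lambda t}=\partial_{i\lambda}(Jh_t)=\Big(m_{t\lambda}-\frac{2\xi_{i\lambda}H_{it}}M\Big)e_i+\frac{H_{it}}M\,\xi^\lambda. \tag{13}$$

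Shifting the pair by $\theta$ multiplies $L$ by $\exp\sum_t(\langle d_t,z_t\rangle-\|d_t\|^2/2)$, where $d_t=\theta_1d_{i\mu t}+\theta_2d_{i\nu t}$.

Write $z_t=B(t)-B(t-1)$ for a Brownian motion $B$ in $\mathbb R^M$. The vectors (13) are known at time $t-1$, so this factor is a stochastic exponential. Differentiating in $\theta$ shows that $A_i^\alpha=A_i^\alpha(T)$, where $A_i^0(t)=1$ and, for $\alpha\ne0$,

$$A_i^\alpha(t)=\int_0^t\big\langle\alpha_1A_i^{\alpha-e_1}(v)\,d_{i\mu\lceil v\rceil}+\alpha_2A_i^{\alpha-e_2}(v)\,d_{i\nu\lceil v\rceil},\ dB(v)\big\rangle. \tag{14}$$

Replace the vectors (13) by zero from the first step $t$ at which $\sum_{j\le t}m_{j\lambda}^2>r^2$ for either $\lambda$. This change is predictable and has no effect on $\mathcal E$. By (8), it ensures

$$\sum_t\|d_{i\lambda t}\|^2\le C(r^2+T/M)\le Cr^2.$$

The Burkholder-Davis-Gundy (BDG) inequality and induction on $|\alpha|$ give $\|\sup_t|A_i^\alpha(t)|\|_{L^p}\le Cr^{|\alpha|}$. This proves (11).

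Summing (14) over $i$ gives at most two stochastic integrals. Each has an integrand proportional to $\sum_iX_i(v)d_{i\lambda\lceil v\rceil}$, where $X_i=A_i^{\alpha'}$ and $|\alpha'|=|\alpha|-1\ge1$. By (13), its quadratic variation is at most

$$Cr^2\sum_i\sup_vX_i(v)^2+\frac CM\int_0^1\sum_{t=1}^T\langle X(t-1+v),h_t\rangle^2\,dv. \tag{15}$$

The first term has $L^{p/2}$ norm at most $CMr^{2|\alpha|}$.

For the second term we use the dyadic argument of Rademacher and Menshov. Fix $v$ and consider the vector martingale $Y_t=X(t-1+v)$, with $Y_0=0$. Let $Y(I)$ be its increment over a dyadic interval $I\subset(0,T]$ with integer endpoints. Each $Y_t$ is a sum of at most $\log_2(2T)$ such increments, so

$$\sum_t\langle Y_t,h_t\rangle^2\le\log_2(2T)\sum_I\|H^\top Y(I)\|^2\le\Lambda M\log_2(2T)\sum_I\|Y(I)\|^2.$$

Apply Burkholder's square function inequality to each coordinate and each interval length. It shows that the last sum has $L^{p/2}$ norm at most $CMr^{2|\alpha|-2}\log(2T)$.

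By Minkowski's inequality, (15) thus has $L^{p/2}$ norm at most $C\Lambda Mr^{2|\alpha|-2}\log^2(2T)$. The BDG inequality gives (12). ∎

### 4.4 A forbidden range of overlaps

Assume (6), fix $0<\gamma\le\delta/(2k)$, and put $\rho^2=M^\gamma\tau$. Then

$$\Lambda^2M\rho^{2k}\le T,\qquad \frac1{\beta M}\le\rho^2\le CM^{-\gamma}. \tag{16}$$

**Lemma 4.** *The event $M^{\gamma/2}\tau\le\max_\mu s_\mu\le M^{3\gamma/4}\tau$ has negligible probability.*

*Proof.* Fix a large integer $q$ and a pair $\mu\ne\nu$. Define

$$\Phi=\rho^{-2q}\sum_\lambda s_\lambda^q,\qquad F=Q_{\mu\nu}\,(s_\mu^{q-1}-s_\nu^{q-1})\,e^{-\Phi},\qquad R=\sum_i(\xi_{i\mu}\partial_{i\nu}-\xi_{i\nu}\partial_{i\mu}).$$

The operator $R$ rotates the two indices into each other. We bound $RF$ from below and then show that its expectation is small.

*Effect of the rotation.* We have $Rm_\nu=m_\mu$ and $Rm_\mu=-m_\nu$. Hence $RQ_{\mu\nu}=s_\mu-s_\nu$ and $Rs_\nu=-Rs_\mu=2Q_{\mu\nu}$. The term in which $R$ acts on $e^{-\Phi}$ equals

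$$2q\rho^{-2q}Q_{\mu\nu}^2(s_\mu^{q-1}-s_\nu^{q-1})^2e^{-\Phi}\ge0.$$

Dropping it gives

$$RF\ge e^{-\Phi}\Big[(s_\mu-s_\nu)(s_\mu^{q-1}-s_\nu^{q-1})-2qQ_{\mu\nu}^2(s_\mu^{q-2}+s_\nu^{q-2})\Big]. \tag{17}$$

*Expansion.* Since $L$ depends on $\Xi$ only through $\Xi\Xi^\top$, we have $RL=0$. Therefore

$$\mathbb E[RF]=\int\mathbb E_\Xi[R(FL)]\,dU.$$

Applying Lemma 2 to each pair $(\xi_{i\mu},\xi_{i\nu})$ yields

$$\mathbb E[RF]=\sum_{k<|\alpha|<n}c_\alpha\,\mathbb E\Big[\sum_i\frac{\partial_i^\alpha(FL)}L\Big]+O\Big(M\sup\int|\partial_i^\alpha(FL)|\,dU\Big). \tag{18}$$

The supremum is over $i$, over $n\le|\alpha|\le n+2$, and over $\Xi\in[-K,K]^{M\times P}$.

Let $w=s_\mu+s_\nu+\tau$, so that $w^q\le C\rho^{2q}(1+\Phi)$. The polynomials $Q_{\mu\nu}(s_\mu^{q-1}-s_\nu^{q-1})$ and $s_\mu^q+s_\nu^q$ are built from inner products and are homogeneous of degree $2q$ in $(m_\mu,m_\nu)$. Their $j$th derivatives therefore have operator norm at most $Cw^{q-j/2}$. It follows that the $j$th derivative of $F$ in these variables has norm at most $C(1+\Phi)^jw^{q-j/2}e^{-\Phi}$.

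Using $\partial_{i\lambda}m_\lambda=H_i/M$ and (8), we obtain

$$|\partial_i^\alpha F|\le C(1+\Phi)^{|\alpha|}\Big(\frac T{M^2w}\Big)^{|\alpha|/2}w^qe^{-\Phi}\qquad\text{for all }\alpha, \tag{19}$$

$$\Big(\sum_i|\partial_i^\alpha F|^2\Big)^{1/2}\le C(1+\Phi)\sqrt{\Lambda/M}\;w^{q-1/2}e^{-\Phi}\qquad\text{for }|\alpha|=1. \tag{20}$$

Note that $T/(M^2w)\le P/M^2\le C\rho^2$.

We always have $s_\lambda\le K^2T$. So (11) with $r^2=K^2T$ bounds every moment of $A_i^\alpha$ by a power of $M$. The event $\Phi>\log^2M$, and any event of negligible probability, thus contributes negligibly to (18).

When $\Phi\le\log^2M$, Lemma 3 applies with $r=\rho\log M$. By the product rule, (11) and (19), the remainder in (18) is at most $M^{1+o(1)}\rho^n$ plus a negligible term. By (16), this is $O(M^{-D})$ for any prescribed $D$ once $n$ is large.

*Main terms.* By Lemma 3 and Markov's inequality, the following hold on $\{\Phi\le\log^2M\}$ for all $i$, except with negligible probability:

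$$|A_i^\alpha|\le M^{\gamma/16}\rho^{|\alpha|}\quad(|\alpha|<n),\qquad \Big|\sum_iA_i^\alpha\Big|\le M^{\gamma/16}\sqrt{\Lambda M}\,\rho^{k}\quad(k<|\alpha|<n).$$

Sort the terms of the product rule by whether zero, one, or more derivatives fall on $F$. Bound these using $|F|\le|Q_{\mu\nu}|w^{q-1}e^{-\Phi}$, Eqn. (20), and Eqn. (19), respectively. For $k<|\alpha|<n$, this gives

$$\Big|\sum_i\frac{\partial_i^\alpha(FL)}L\Big|\le CM^{\gamma/8}e^{-\Phi}\Big[\sqrt{\Lambda M}\rho^k|Q_{\mu\nu}|w^{q-1}+\sqrt\Lambda\,\rho^kw^{q-1/2}+\frac TMw^{q-1}\Big].$$

By (16) and $T/M\le\beta\sqrt{\tau w}$, it follows that

$$\mathbb E[RF]\le CM^{\gamma/8}\,\mathbb E\Big[e^{-\Phi}\Big(\sqrt{T/\Lambda}\,|Q_{\mu\nu}|w^{q-1}+\sqrt\tau\,w^{q-1/2}\Big)\Big]+O(M^{-D}). \tag{21}$$

*Sum over pairs.* Except with negligible probability, $\|\Xi\|_{\rm op}^2\le CM$. Then (8) implies

$$\sum_\nu s_\nu\le CT,\qquad \sum_\nu Q_{\mu\nu}^2\le C\Lambda s_\mu,\qquad\sum_\nu|Q_{\mu\nu}|\le C\sqrt{P\Lambda s_\mu}.$$

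Since $\Lambda\le T$, the sum of the brackets in (17) over all ordered pairs is at least

$$2P\sum_\lambda s_\lambda^q-CT\sum_\lambda s_\lambda^{q-1}.$$

The sum of the inner parentheses in (21) is at most $CP\sqrt\tau\sum_\lambda(s_\lambda+\tau)^{q-1/2}$. Combining these bounds, dividing by $P$ and enlarging $D$, we find

$$\mathbb E\Big[e^{-\Phi}\sum_\lambda s_\lambda^q\Big]\le\mathbb E\Big[e^{-\Phi}\sum_\lambda CM^{\gamma/8}\sqrt\tau\,(s_\lambda+\tau)^{q-1/2}\Big]+O(M^{-D}).$$

By Young's inequality, each summand on the right is at most $s_\lambda^q/2+C(M^{\gamma/4}\tau)^q$. Absorb the first part on the left and divide by $\rho^{2q}$. For large $D$ we obtain

$$\mathbb E[\Phi e^{-\Phi}]\le CM^{1-3\gamma q/4}. \tag{22}$$

On the event in the lemma, $M^{-\gamma q/2}\le\Phi\le PM^{-\gamma q/4}\le1$ for large $q$. Its probability is therefore at most $CM^{1-\gamma q/4}$, and $q$ is arbitrary. ∎

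### 4.5 Overlaps cannot jump the forbidden range

It remains to show that a single update cannot cross this range. We use a truncated likelihood ratio, following Simchowitz, El Alaoui and Recht [17]. Write $s_\mu(t)=\sum_{j\le t}m_{j\mu}^2$.

**Lemma 5.** *There is a constant $C_0$ such that, for every $x\ge\tau$, the event $\mathcal E=\{s_\mu(t-1)\le x,\ m_{t\mu}^2>C_0x\}$ has probability at most $2e^{-Mx}$.*

*Proof.* Let $\mathbb P_0$ be the law under which $\xi^\mu$ is drawn but left out of $J$. Under this law $h_t$ is independent of $\xi^\mu$, so Hoeffding's inequality gives $\mathbb P_0(\mathcal E)\le2e^{-C_0Mx/(2K^2)}$.

Including the memory shifts $u_j$ by the vector $\Delta_j$ with entries $m_{j\mu}\xi_{i\mu}-\xi_{i\mu}^2H_{ij}/M$. On $\mathcal E$,

$$\sum_{j<t}\|\Delta_j\|^2\le2K^2Mx+2K^4T/M\le CMx.$$

Let $\Psi$ be the resulting likelihood ratio for the first $t-1$ inputs. Then $\Psi^2\exp(-\sum_{j<t}\|\Delta_j\|^2/\sigma^2)$ is the likelihood ratio for the doubled shifts, so it has mean one under $\mathbb P_0$. Hence $\mathbb E_0[\Psi^21_{\mathcal E}]\le e^{CMx}$.

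The Cauchy-Schwarz inequality now gives $\mathbb P(\mathcal E)^2\le e^{CMx}\,\mathbb P_0(\mathcal E)$. A large $C_0$ completes the proof. ∎

*Proof of Theorem 1.* Take $\gamma=\min\{\varepsilon,\delta/(2k)\}$ and $x=M^{\gamma/2}\tau$, so that $Mx\ge M^{\gamma/2}/\beta$. Silencing an admissible policy after step $t$ leaves it admissible, so Lemma 4 applies to every initial segment of the bout.

By a union bound and Lemmas 4 and 5, two statements hold for all $t$, except with negligible probability:

1. $\max_\mu s_\mu(t)$ lies outside $[x,M^{\gamma/4}x]$.
2. If $\max_\mu s_\mu(t-1)\le x$, then $\max_\mu s_\mu(t)\le(1+C_0)x$.

Since $s_\mu(0)=0$, induction gives $\max_\mu s_\mu(T)<x$ for large $M$. Lemma 1 turns this into (7). ∎

This proof did not use that the entries are binary. It applies to any bounded i.i.d. entries whose first $k\ge2$ moments are those of a standard Gaussian.

## 5 Sharpening Replay Policy

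This policy repeatedly raises the overlaps to the power $k$. The principle is that of FastICA and the tensor power method [2, 11]. We show that it can be run through the noisy dynamics (2).

### 5.1 Description of the policy

Let $\ell=\log M$ and $\theta=\ell^{-10}$, and form disjoint groups of $n=\lfloor M/\ell^2\rfloor$ neurons. In each *stage*, one new group is active and all other neurons are silent. The state is held for $\lceil\ell^{25}\rceil$ updates, and the inputs are averaged.

The outgoing synapses of the active group have not been used before. Given the past, the averaged synaptic and neural noise is therefore i.i.d. normal across neurons, with standard deviation $\varsigma\le\ell^{-12}$.

Let $m\in\mathbb R^P$ be the current overlap vector. A neuron in an unused group has averaged input $u_i=\langle\xi_i,m\rangle+\varsigma g_i$, where $g_i$ is standard normal and $\xi_i$ is independent of the past. Its variance is $v=\|m\|^2+\varsigma^2$. We estimate $v$ by the mean square input $\hat v$ in one unused group. A second unused group becomes active next, with

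$$h_i=\begin{cases}2Mu_i/n&\text{if }\hat v<\theta^2\quad\text{(amplify)},\\ u_i^2&\text{if }\hat v\ge\theta^2,\ k=2\quad\text{(sharpen)},\\ u_i^3-3\hat vu_i&\text{if }\hat v\ge\theta^2,\ k=3\quad\text{(sharpen)},\end{cases} \tag{23}$$

clipped at $\pm7\ell^{-7}$. The first group is seeded with independent $\mathcal N(0,\ell^{-2})$ activities, clipped at $\pm1$. The policy stops amplifying and sharpening once it has sharpened $\lceil C\log\ell\rceil$ times and $\hat v$ has again reached $\theta^2$.

### 5.2 Overlap dynamics

Suppose $\sqrt v\le3\theta$. Except with negligible probability, all new inputs satisfy $|u_i|\le3\ell\theta$, so clipping has a negligible effect. Bernstein's inequality likewise gives $|\hat v-v|\le v\ell/\sqrt n$.

The moment-cumulant formulas give

$$\mathbb E[\xi_{i\mu}u_i]=m_\mu,\qquad \mathbb E[\xi_{i\mu}u_i^2]=\kappa_3m_\mu^2,\qquad \mathbb E[\xi_{i\mu}(u_i^3-3vu_i)]=\kappa_4m_\mu^3.$$

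By Hoeffding's inequality, the overlaps after amplifying or sharpening are, respectively,

$$m_\mu'=2m_\mu+O(\epsilon_0),\qquad m_\mu'=\frac nM\kappa_{k+1}m_\mu^k+O(\epsilon_0),\qquad \epsilon_0=\frac{\ell^{-7}}{\sqrt M}, \tag{24}$$

for all $\mu$, except with negligible probability. Both updates preserve $\sqrt v\le3\theta$. A run of $j$ amplifications produces $2^j(m_\mu+O(\epsilon_0))$, because the errors form a geometric series.

*Proof of Theorem 2.* Let $\Xi_1$ contain the rows of the first group. Given $\Xi$, and up to negligible clipping, the seed overlaps are Gaussian with covariance $\Xi_1^\top\Xi_1/(\ell M)^2$. Moreover,

$$\mathbb E\|\Xi_1^\top\Xi_1/n-I\|_F\le CP/\sqrt n=o(1).$$

Up to $o(1)$ in expected total variation, the seed overlaps are therefore i.i.d. normal with standard deviation $\sqrt n/(\ell M)$. In particular, the position $\mu^*$ of the largest magnitude is nearly uniform given $\Xi$ and $W$.

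Let $x$ be the ratio of the second largest magnitude to the largest. For i.i.d. normal variables, $\mathbb P(x>1-\epsilon)\le C\epsilon\log(2P)$. So with probability $1-o(1)$ the seed has $x\le1-2\ell^{-2}$ and $|m_{\mu^*}|\ge\ell^{-3}/\sqrt M$. By (24), the first sharpening occurs after $O(\ell)$ stages, with $x\le1-\ell^{-2}$.

At each sharpening $\|m\|\ge\theta/2$, so $|m_{\mu^*}|\ge\theta/(2\sqrt{1+Px^2})$. Relative to the new leading overlap, the error in (24) is at most

$$C\ell^{25}(1+Px^2)^{k/2}/\sqrt M\le C\ell^{25}/\sqrt M+C\ell^{-5}x^2.$$

Thus one sharpening and the $O(\ell)$ amplifications that follow it keep the same leader and give

$$x'\le(1+\ell^{-4})x^2+\ell^{26}/\sqrt M. \tag{25}$$

Under this recursion, $1-x$ grows geometrically until $x\le1/2$, after which $x$ decays doubly exponentially. After $\lceil C\log\ell\rceil$ rounds, $x\le2\ell^{26}/\sqrt M$ and hence $Px=o(1)$. This uses $O(\ell\log\ell)$ of the available groups and fewer than $\ell^{27}$ updates.

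In the last stage $|m_{\mu^*}|\ge\theta/3$, and every neuron receives the averaged input

$$\xi_{i\mu^*}m_{\mu^*}+O(Px\theta+P/M+\ell\varsigma)=\xi_{i\mu^*}m_{\mu^*}+o(\theta).$$

The final state activates the neurons with positive input, which gives $b^{\mu^*}$ or its complement. When $k=2$, sharpening makes $m_{\mu^*}$ positive because $\kappa_3>0$, so the result is $b^{\mu^*}$. ∎

## 6 Exhaustive Replay Policy

*Proof of Theorem 3.* The real Fourier basis is orthonormal, with entries bounded by $\sqrt{2/M}$. Present each basis vector, scaled by $\sqrt{M/2}$, for $\lceil1/\beta\rceil$ updates. The averaged inputs give a matrix $\hat J$ that differs from $J$ by Gaussian matrices with entry variance $O(\beta/M)$.

The diagonal removed in (1) is $O(\beta)$, and the singular values of $\Xi/\sqrt M$ are $1+O(\sqrt\beta)$. With probability $1-o(1)$ we therefore have $\|\hat J-\Pi\|_{\rm op}\le C\sqrt\beta$, where $\Pi$ projects onto the span of the $\xi^\mu$.

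Search for a binary vector with $(a\pm\sqrt\beta)M$ ones whose standardized version $\zeta$ satisfies $\|\zeta-\hat J\zeta\|\le C\sqrt{\beta M}$. A stored index qualifies. Any solution satisfies $\|\zeta-\Xi m\|\le C\sqrt{\beta M}$ for some unit vector $m$.

Let $f(y)$ be the distance from $y$ to the two possible values of $\xi_{11}$, capped at one. Then $M^{-1}\sum_if(\langle\xi_i,m\rangle)\le C\sqrt\beta$. The function $f$ is bounded and 1-Lipschitz. Symmetrization, contraction and the bounded differences inequality therefore show that, with probability $1-o(1)$, this average is within $C\sqrt\beta$ of its mean for all unit $m$. Hence $\mathbb Ef(y)\le C\sqrt\beta$, where $y=\langle\xi',m\rangle$ for a fresh row $\xi'$.

The polynomial $y^2-\kappa_3y-1$ vanishes at both values of $\xi_{11}$, so its square is at most $Cf(y)(1+y^4)$. Computing the expectation of this square, and bounding it by the Cauchy-Schwarz inequality, gives

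$$2\Big(1-\sum_\mu m_\mu^4\Big)+\kappa_3^2\sum_\mu m_\mu^2(1-m_\mu)^2=\mathbb E(y^2-\kappa_3y-1)^2\le C\beta^{1/4}. \tag{26}$$

Thus some $\mu$ has $m_\mu^2\ge1-C\beta^{1/4}$, and $m_\mu>0$ if $\kappa_3\ne0$. It follows that $\|\zeta-\operatorname{sign}(m_\mu)\xi^\mu\|^2\le C\beta^{1/4}M$, which bounds the number of incorrect bits. ∎

## 7 Complex teachers

Sun et al. argue that a nonlinear teacher looks like a noisy linear one to a linear student. Above the replay capacity, the notebook can impose this limitation on every student.

**Corollary 4.** *Consider two fixed distributions of experiences, in a fixed dimension, with equal means, equal covariances and finite third moments. Suppose the student receives $n\le M$ reactivations (4) from separate bouts satisfying (6). Then for every $\varepsilon>0$, the two resulting laws of its training data are within $Cn^{3/2}M^\varepsilon\sqrt{T/P}$ in total variation.*

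*Proof.* Condition on the overlaps, which are independent of the experiences. Let $v_\mu\in\mathbb R^n$ list the overlaps with memory $\mu$. Except with negligible probability,

$$\max_\mu\|v_\mu\|\le M^\varepsilon\sqrt{nT/P},\qquad \sum_\mu\|v_\mu\|^2\le Cn.$$

The data are a constant multiple of $\sum_\mu Z^\mu v_\mu^\top$ plus Gaussian noise. Because of this noise, the probability of any event is a function of that sum with third directional derivatives bounded by $C$.

Following Lindeberg, replace the experiences one at a time by draws from the other distribution. Taylor terms through second order agree in expectation, so the total change is at most $C\sum_\mu\|v_\mu\|^3$. The two bounds above complete the proof. ∎

The second distribution can be Gaussian. So when $n^3T\le P/M^\delta$, replay of any centered teacher is indistinguishable from replay of a linear teacher with Gaussian inputs and output noise.

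For example, let $y=\pm\operatorname{sign}(x_1x_2)$ with standard normal inputs and an unknown, equally likely sign. Both signs give the same mean and covariance. Every student then has expected squared generalization error at least $1-o(1)$, no better than predicting zero.

Under Theorem 2 with $a<1/2$, in contrast, one bout followed by repeated readout recovers an experience to accuracy $o(1)$. This reveals the sign and gives error $o(1)$. Storing more examples of this rule can thus prevent it from being consolidated.

## 8 Comparison to past results

Classical capacity theory asks when stored patterns are stable or can be recalled from a nearby state [10, 14, 15, 20]. It gives loads of order $M$ or $M/\log M$ and does not address how such a state is first reached. Goldt et al. [9] study Bayesian reconstruction of memories from a complete connectivity matrix.

The closest work concerns matrix factorization at rank $P=\beta M$. Camilli and Mézard [7] factorize $\Xi\Xi^\top$ by retrieving Hopfield patterns one at a time, with an analysis that assumes a retrieval oracle. Barbier et al. [4] give numerical evidence that factorization is hard without an informative initialization, and Semerjian [16] studies estimators of bounded polynomial degree. Theorem 1 gives an unconditional lower bound for this retrieval problem, for all algorithms that access the matrix through (2).

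Auddy and Yuan [3] prove low-degree lower bounds for independent component analysis. They also give an efficient algorithm when the sample size is at least of order the squared dimension. Their algorithm has the full data set, and the number of matrix-vector products is not constrained.

Existing bounds for general first-order methods concern fixed rank and a bounded number of iterations [8]. The adaptive matrix-vector bounds of [6, 17] use an exactly Gaussian background. Here each memory is hidden by the other binary memories. The likelihood argument of [17], which is our Lemma 5, allows overlaps to grow by a constant factor per update and so yields only logarithmic time bounds. The new ingredients are Lemmas 3 and 4, which stop that growth.

## 9 Predictions and limits of the theory

The results suggest that a large Hebbian store that replays rapidly must rely on something beyond autonomous search among equally stored random indices. Candidates include cues from other brain areas, tagged memories, structured indices, and asymmetric connections that lead from one memory to the next [18]. If these were removed at high load, the model predicts that cued recall would survive while spontaneous events became diffuse mixtures.

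The theorems are asymptotic, with constants that depend on $a$, so they do not contradict the finite simulations of [19]. Nor do they by themselves overturn the learning curves of a linear student, which uses only second moments.

We have not treated asynchronous updates, indices with an exactly fixed number of ones, or sparsity that vanishes with $M$. Some noise or precision limit is necessary for Theorem 1, since one noiseless update with real activities can encode all of $J$. Finally, we have determined the load exponent for rapid replay and the time exponent at small linear load with $\eta>0$. The optimal replay time between these regimes remains open.
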